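\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Id}{\mathrm{Id}}
\begin{document}

\title{The exact cost of unknown Hurst parameters for volatility estimation in the mixed fractional Black Scholes model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The volatility estimator of Lahiri (2016) for a price driven by $\sigma(B+B^H)$ needs the value of $H$. We find the minimax risk for $\log\sigma^2$ from $N$ high frequency observations when $H$ is unknown. If $H$ ranges over an interval around $\frac12$ ending below $\frac34$, the risk is asymptotic to $C_1(\log N)^4/N$, with an explicit constant $C_1\approx0.89$. If the interval ends at $\frac34$ the risk is $N^{-9/512+o(1)}$, and beyond $\frac34$ no estimator is consistent. With $k$ unknown Hurst parameters in an interval of length less than $\frac14$ the risk is asymptotic to $C_k(\log N)^{4k}/N$. We identify $C_k$ and the unique hardest configuration of the Hurst parameters.
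\end{abstract}

\noindent\textbf{\textit{keywords:}} mixed fractional Brownian motion; volatility estimator; unknown Hurst parameter; minimax risk; sharp constant; divided differences

\section{Introduction}

The mixed fractional Black Scholes model allows dependent returns by replacing Brownian motion with the mixed fractional Brownian motion (MFBM) $B+B^H$. In the form used for option pricing by Sun (2013), one volatility $\sigma$ multiplies both components. Lahiri (2016) estimates $\sigma^2$ from $N$ returns on $[0,1]$ by dividing their quadratic variation by $1+N^{1-2H}$. This factor depends on $H$, and the simulations in that paper show that it cannot be dropped when $H$ is near $\frac12$. In this article we ask how well $\sigma$ can be estimated when $H$ is not known.

Much is known about MFBM with a free coefficient for each component. Cheridito (2001) and van Zanten (2007) determined when one component cannot be detected in the presence of the other. Dozzi, Mishura and Shevchenko (2015) gave consistent estimators of $H$ and of the coefficients. Mies and Podolskij (2023) treated several components, and Chong, Delerue and Mies (2025) obtained optimal rates. Local asymptotic normality is studied by Chong and Mies (2025) and Cai and Shang (2026), and at $H=\frac34$ by Cai, Shang, Xiao and Zhang (2026). For a single fractional Brownian motion, Brouste and Fukasawa (2018) showed that an unknown $H$ raises the asymptotic variance for $\sigma$ from order $1/N$ to order $(\log N)^2/N$. Al-Harby and Mliki (2026) study plug-in inference with a common scale and several unknown Hurst parameters, from observations at times $h,2h,\dots,Nh$.

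The high frequency results for mixed models concern a fixed parameter with distinct Hurst parameters, or its neighbourhood. With free coefficients nothing uniform across $H=\frac12$ is possible, because there only the sum of the two variances is identified. With a common volatility the uniform problem makes sense, and as far as we know it has not been considered.

We solve it, including the constant, for $\sigma(B+B^{H_1}+\dots+B^{H_k})$. \emph{Each unknown Hurst parameter multiplies the order of the minimax risk by $(\log N)^4$.} The loss is not visible at a fixed parameter with distinct Hurst parameters, where our estimator has risk $O((\log N)^2/N)$ for every $k$. It comes from one configuration $H_j\approx\frac12+x_j^*/(2\log N)$, which moves with $N$.

Here is an informal explanation for $k=1$. Put $x=(2H-1)\log N$. A return has variance $\sigma^2(1+e^{-x})/N$, so $x$ must be learnt from the autocorrelations. To first order these are proportional to $x/((1+e^x)\log N)$. This function is stationary at the root $x^*=1.278\ldots$ of $x=1+e^{-x}$. There $x$ can be read only from the next term, of size $(\log N)^{-2}$.

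A gap between pointwise and uniform rates is familiar for finite mixtures, see Heinrich and Kahn (2018). We borrow the comparison of two discrete measures by Newton interpolation from Wu and Yang (2020) and Batenkov and Yomdin (2014). The dyadic triangular weights in Lemma \ref{indep} are used by Chong, Delerue and Mies (2025).

Section \ref{s2} collects the facts on MFBM that we need. Section \ref{s3} gives the model and the estimator. Section \ref{s4} states the results with some numerical values, and Section \ref{s5} concludes. All proofs of the theorems are in the Appendix.

\section{Recapitulation of properties of MFBM}\label{s2}

Fix $k\ge1$ and put $H_0=\frac12$. Let $M_t=\sum_{j=0}^kB^{H_j}_t$, where the summands are independent standard fractional Brownian motions, also when their Hurst parameters coincide. For $k=1$ and $H_1>\frac34$, Cheridito (2001) proved that $M$ is equivalent in law to Brownian motion on $[0,1]$.

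With $\alpha=2H$, the unit increments of $B^H$ have covariance
\[
\rho_\alpha(n)=\tfrac12\big(|n+1|^\alpha-2|n|^\alpha+|n-1|^\alpha\big).
\]
For an even sequence $u$ let $T_N(u)=(u(i-j))_{i,j\le N}$. By telescoping,
\begin{equation}\label{sum}
\sum_{|n|<l}(l-|n|)\rho_\alpha(n)=l^\alpha,\qquad \sum_{|n|<l}\rho_\alpha(n)=l^\alpha-(l-1)^\alpha .
\end{equation}
For $n\neq0$, $\rho_\alpha(n)$ has the sign of $\alpha-1$. Hence
\begin{equation}\label{opn}
\|T_N(\rho_\alpha)\|_\op\le\sum_{|n|<N}|\rho_\alpha(n)|\le2\max(1,N^{\alpha-1}).
\end{equation}
For $n\ge2$, and also for $n=1$ if $\alpha>1$,
\begin{equation}\label{int}
\rho_\alpha(n)=\frac{\alpha(\alpha-1)}2\int_{-1}^1(1-|t|)(n+t)^{\alpha-2}\,dt .
\end{equation}
So $|\rho_\alpha(n)|\le C|\alpha-1|n^{\alpha-2}$ for $n\ge1$, and $\alpha\mapsto\rho_\alpha$ is analytic near $\alpha=1$ with values in $\ell^2(\mathbb Z)$. We write
\[
\rho_\alpha=\sum_{m\ge0}(\alpha-1)^mg_m .
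\]
Here $g_0$ is the indicator of $\{0\}$. For $m\ge1$, $g_m$ is the central second difference of $|n|\log^m|n|/(2\,m!)$, with the value $0$ taken at $n=0$.

Let $1<\alpha<2$ and replace $\rho_\alpha(0)$ by $2\rho_\alpha(1)$. By (\ref{int}) the new sequence is convex and decreases to zero on $n\ge0$, so it is positive semidefinite by P\'olya's criterion. Therefore
\begin{equation}\label{low}
T_N(\rho_\alpha)\succeq(3-2^\alpha)\,\Id,\qquad 1\le\alpha<2 .
\end{equation}

\section{A Model driven by MFBM with unknown Hurst parameters and Volatility Estimator}\label{s3}

The price is
\[
S_t=S_0\exp\Big(\mu t+\sigma M_t-\frac{\sigma^2}2\sum_{j=0}^kt^{2H_j}\Big),
\]
and we observe $Y_i=\log(S_{i/N}/S_{(i-1)/N})$, $i=1,\dots,N$. The case $k=1$ is the model of Lahiri (2016). We estimate $\theta=\log\sigma^2$, so that small errors are relative errors in $\sigma^2$.

Let $I$ be a compact interval of positive length, let $\mu_0\ge0$, and let $J=[h_-,h_+]$ with $0<h_-<\frac12<h_+<1$. The unknowns are $|\mu|\le\mu_0$ and $\psi=(\theta,H_1,\dots,H_k)$, with $\theta\in I$ and $H_1\le\dots\le H_k$ in $J$. The minimax risk is
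\[
\mathcal R_N=\inf_{\tilde\theta}\ \sup_{\psi,\mu}\ E(\tilde\theta-\theta)^2,
\]
where the infimum is over all measurable functions of $Y_1,\dots,Y_N$.

Put $L=\log N$ and $x_j=(2H_j-1)L$, so that $x_0=0$, and let $x=(x_1,\dots,x_k)$. The covariance of the returns and its empirical version are
\begin{equation}\label{gam}
\gamma_\psi(n)=\frac{e^\theta}N\sum_{j=0}^ke^{-x_j}\rho_{1+x_j/L}(n),\qquad
\hat\gamma(n)=\frac1N\sum_{i=1}^{N-|n|}Y_iY_{i+|n|}.
\end{equation}
Fix an integer $R\ge4^k$ and write $\|u\|_R^2=\sum_{|n|\le R}u(n)^2$. Let $\Theta^+$ be the set of all $\psi$ as above, with $I$ enlarged to $I+[-1,1]$. Our estimator $\hat\theta_R$ is the first coordinate of any measurable choice of
\begin{equation}\label{est}
\hat\psi\in\operatorname*{argmin}_{\psi\in\Theta^+}\|\hat\gamma-\gamma_\psi\|_R .
\end{equation}

\subsection{The estimator of Lahiri (2016), $H$ known}

For $k=1$ and known $H$, the equation $\hat\gamma(0)=\gamma_\psi(0)$ gives Lahiri's estimator $\hat\sigma^2=(1+N^{1-2H})^{-1}\sum_iY_i^2$. Thus (\ref{est}) extends it by matching further lags. By Lemma \ref{noise} below, $E(\hat\sigma^2/\sigma^2-1)^2=O(1/N)$ uniformly in $H\in J$, and this error is asymptotic to $2/N$ when $H\to\frac12$. This is the benchmark for our results.

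\section{Hardest parameters, exact minimax risk and the boundary $H=\frac34$}\label{s4}

\subsection{Main Results}

\begin{thm}\label{t1}
There is exactly one vector of nonzero real numbers $x_1<\dots<x_k$ for which
\[
f(z)=\frac{e^z}{z\,(z-x_1)^2\cdots(z-x_k)^2}
\]
has the same residue at all its $k+1$ poles. This vector $x^*$ has positive coordinates. For $k=1$ it is the root of $x=1+e^{-x}$.
\end{thm}
\begin{proof}See Appendix: Hardest Hurst parameters.\end{proof}

Define
\[
\kappa_k=\frac{1+\sum_{j=1}^ke^{-x_j^*}}{(x_1^*\cdots x_k^*)^2},\qquad
d_k=\min_{a_0,\dots,a_{2k-1}}\Big\|g_{2k}+\sum_{m<2k}a_mg_m\Big\|_{\ell^2(\mathbb Z)},\qquad
C_k=\frac{2\kappa_k^2}{d_k^2}.
\]
Let $d_{k,R}$ be defined like $d_k$, with the norm $\|\cdot\|_R$. We shall see that $0<d_{k,R}\to d_k$ as $R\to\infty$. The next two theorems assume:

\noindent\textbf{(A)} \emph{Either $k=1$ and $h_+<\frac34$, or $k$ is arbitrary and $h_+-h_-<\frac14$.}

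\begin{thm}\label{t2}
Under (A),
\[
\mathcal R_N=(C_k+o(1))\,\frac{(\log N)^{4k}}N .
\]
More precisely, for every $R\ge4^k$ and $\varepsilon>0$,
\begin{align}
\limsup_{N\to\infty}\ \frac N{L^{4k}}\ \sup_{\psi,\mu}E(\hat\theta_R-\theta)^2&\le\frac{2\kappa_k^2}{d_{k,R}^2},\label{up}\\
\lim_{N\to\infty}\ \frac N{L^{4k}}\ \sup_{\psi,\mu:\ |x-x^*|\ge\varepsilon}E(\hat\theta_R-\theta)^2&=0,\label{away}\\
\liminf_{N\to\infty}\ \frac N{L^{4k}}\ \inf_{\tilde\theta}\ \sup_{\psi:\ |x-x^*|<\varepsilon,\ \mu=0}E(\tilde\theta-\theta)^2&\ge C_k.\label{lo}
\end{align}
\end{thm}
\begin{proof}See Appendix: Upper bound, and Appendix: Lower bound.\end{proof}

\begin{thm}\label{t3}
Assume (A) and fix the parameter. If $H_1>\frac12$, then $E(\hat\theta_R-\theta)^2=O(1/N)$. If $H_1<\frac12$ and $H_1$ differs from $H_2,\dots,H_k$, then $E(\hat\theta_R-\theta)^2=O(L^2/N)$.
\end{thm}
\begin{proof}See Appendix: Fixed parameter.\end{proof}

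For $k=1$ condition (A) cannot be weakened.

\begin{thm}\label{t4}
Let $k=1$ and let $I$ have length at least $\log2$. If $h_+=\frac34$, then $\mathcal R_N=N^{-9/512+o(1)}$. If $h_+>\frac34$, then $\liminf\mathcal R_N>0$ and no estimator is consistent at every parameter.
\end{thm}
\begin{proof}See Appendix: The boundary $H=\frac34$.\end{proof}

The last assertion reflects Cheridito's theorem: $(\sigma^2,H)$ with $H>\frac34$ cannot be told apart from $(\sigma^2/2,\frac12)$.

\subsection{Numerical Values}

For $k=1$ we have $\kappa_1=1/x^*$ and $d_1^2=\|g_2\|^2-\langle g_1,g_2\rangle^2/\|g_1\|^2$. Numerically $x^*\approx1.278$, $d_1^2\approx1.38$ and $C_1\approx0.89$. The table shows the hardest Hurst parameter, and the factor by which the worst case standard error exceeds the benchmark $\sqrt{2/N}$. The entries evaluate the leading terms and are not simulations. Since the expansions are in $1/\log N$, they are only indicative.

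\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
$N$&$10^3$&$10^4$&$10^5$&$10^6$\\\hline
$\frac12+x^*/(2L)$&0.593&0.569&0.556&0.546\\
$\sqrt{C_1/2}\,L^2$&32&57&88&127\\\hline
\end{tabular}
\end{center}

\section{Conclusion}\label{s5}

A common volatility can be estimated uniformly across $H=\frac12$ without knowing the Hurst parameters. The minimax risk is asymptotic to $C_k(\log N)^{4k}/N$, and least squares on finitely many autocovariances comes arbitrarily close to the constant. For the model of Lahiri (2016) this holds exactly when the range of $H$ ends below $\frac34$. For $k\ge2$ we have not determined the largest range on which it holds.

\section{Appendix}

\subsection*{Notations and Background}

Positive constants $c,C$ may depend on $k,I,J,\mu_0,R$ and on the number $\eta$ chosen below. They do not depend on $N$, nor on the parameter unless it is fixed. The sample size is always taken large enough. We write $s=e^\theta$, $v=\gamma_\psi(0)$ and $\xi=(\hat\gamma-\gamma_\psi)/v$.

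We use the following properties of divided differences $p[z_0,\dots,z_m]$, with repeated nodes allowed; see de Boor (2005).
\begin{itemize}
\item \emph{Newton's formula.} The polynomial $\sum_{m\le n}p[z_0,\dots,z_m]\prod_{i<m}(z-z_i)$ agrees with $p$ at $z_0,\dots,z_n$, counting multiplicity.
\item \emph{Hermite--Genocchi formula.} $p[z_0,\dots,z_m]$ is $1/m!$ times the average of $p^{(m)}(\sum t_iz_i)$ over the simplex $t_i\ge0$, $\sum t_i=1$.
\item \emph{Recursion.} $(z_m-z_0)\,p[z_0,\dots,z_m]=p[z_1,\dots,z_m]-p[z_0,\dots,z_{m-1}]$.
\item \emph{Leibniz rule.} $(pq)[z_0,\dots,z_m]=\sum_ip[z_0,\dots,z_i]\,q[z_i,\dots,z_m]$.
\item For $p$ analytic near the nodes, $p[z_0,\dots,z_m]$ is the sum of the residues of $p(z)/\prod_i(z-z_i)$ at the nodes.
\end{itemize}
The divided difference of $\alpha\mapsto\rho_\alpha$ is written $\rho[\beta_0,\dots,\beta_m]$. It tends to $g_m$ in $\ell^2$ when all the nodes tend to $1$.

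By hypercontractivity, all $L^p$ norms with $2\le p<\infty$ are equivalent on Gaussian polynomials of degree at most two (Janson (1997), Chapter 5). We also use the van Trees inequality (Gill and Levit (1995)). For a smooth nondegenerate Gaussian family with parameter $|t|\le t_0$ and Fisher information $\mathcal I(t)$, it gives
\begin{equation}\label{vt}
\inf_{\tilde t}\sup_tE_t(\tilde t-t)^2\ge\big(\sup_t\mathcal I(t)+\pi^2/t_0^2\big)^{-1}.
\end{equation}

\subsection*{Proof for main results}

We begin with three lemmas shared by the proofs.

\begin{lem}\label{indep}
For all $\beta_0,\dots,\beta_{2k}\in[2h_-,2h_+]$ and all real $u_m$,
\[
\Big\|\sum_{m=0}^{2k}u_m\,\rho[\beta_0,\dots,\beta_m]\Big\|_R\ge c\max_m|u_m| .
\]
\end{lem}
\begin{proof}
Suppose the left side is zero. Use the first identity in (\ref{sum}) with $l=1,2,4,\dots,4^k$. It shows that the functional $p\mapsto\sum u_mp[\beta_0,\dots,\beta_m]$ vanishes on polynomials in $2^\alpha$ of degree at most $2k$. By Hermite interpolation in the variable $2^\alpha$, every smooth $p$ agrees with one of these at the nodes, counting multiplicity. So the functional is zero. Applying it to $\prod_{i<m}(\alpha-\beta_i)$ gives $u_m=0$. The bound now follows by continuity and compactness.
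\end{proof}

Taking all $\beta_i=1$ gives $d_{k,R}>0$. Since $d_{k,R}^2$ is a ratio of Gram determinants, it tends to $d_k^2$.

\begin{lem}\label{noise}
For every $p\ge2$, $E\|\xi\|_R^p\le C_pN^{-p/2}$. Along a sequence of parameters with $\max_j|H_j-\frac12|\to0$, uniformly in even sequences $u$,
\[
N\,E\langle u,\xi\rangle_R^2=(2+o(1))\|u\|_R^2 .
\]
\end{lem}
\begin{proof}
Write $Y/\sqrt v=\omega+Z$, where $\omega$ is the mean vector and $Z$ is centered Gaussian with covariance $\Sigma=T_N(\gamma_\psi/v)$. The weight of $\rho_{2H_j}$ in $\gamma_\psi/v$ is at most $\min(1,N^{1-2H_j})$, so (\ref{opn}) bounds $\Sigma$. The increments of $t^\alpha$ on the grid are positive, sum to one, and are at most $\max(N^{-\alpha},2/N)$. So for $\alpha=2H_j$ their squares sum to at most $Cv$. Also $\mu^2/N\le Cv$. Therefore
\begin{equation}\label{bd}
\|\Sigma\|_\op\le2(k+1),\qquad|\omega|\le C .
\end{equation}
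Let $u$ be even and supported in $[-R,R]$, with $\|u\|_R=1$, and put $U=T_N(u)$. Then $\|U\|_\op\le C$, $\|U\|_\HS^2=N+O(1)$ and $\langle u,\hat\gamma\rangle_R=Y^\top UY/N$. Also $EZ^\top UZ=N\langle u,\gamma_\psi/v\rangle_R+O(1)$. By (\ref{bd}),
\[
N\langle u,\xi\rangle_R=Z^\top UZ-EZ^\top UZ+O_{L^2}(1).
\]
The variance of $Z^\top UZ$ is $2\tr(U\Sigma U\Sigma)\le CN$, and hypercontractivity gives the first claim. If all $H_j\to\frac12$, then $\|\Sigma-\Id\|_\HS^2\le N\|\gamma_\psi/v-g_0\|_{\ell^2}^2=o(N)$. So $\|U\Sigma-U\|_\HS=o(\sqrt N)$, and the variance is $(2+o(1))N$.
\end{proof}

Fix $0<\eta<\frac1{20}$. Under (A) we also require $\eta<\frac34-h_+$ and, if $h_+-h_-<\frac14$, that $\eta<\frac12-2(h_+-h_-)$. For $\psi,\psi'\in\Theta^+$, with primes marking the quantities attached to $\psi'$, put
\[
\delta=\|\gamma_{\psi'}-\gamma_\psi\|_R/v,\qquad\tau=L^{2k}\delta .
\]
Call the pair \emph{close} if $\delta\le2N^{-1/2+\eta}$. Let $\Omega_N=\{\|\xi\|_R\le N^{-1/2+\eta}\}$. By Lemma \ref{noise}, $P(\Omega_N^c)$ is uniformly smaller than every negative power of $N$. As $\hat\theta_R$ is bounded, $\Omega_N^c$ can be ignored in all our risk bounds. If $\psi$ is the true parameter and $\psi'=\hat\psi$, then (\ref{est}) gives
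\begin{equation}\label{two}
\delta\le2\|\xi\|_R ,
\end{equation}
so this pair is close on $\Omega_N$.

Let $z_0\le\dots\le z_{2k}$ be the numbers $0,x_1,\dots,x_k,x_1',\dots,x_k'$ in order, and define
\[
\ell(q)=s'\sum_{j=0}^kq(x_j')-s\sum_{j=0}^kq(x_j).
\]
Let $\nu$ be the first index with $z_\nu-z_{\nu-1}>1$, or $\nu=2k+1$ if there is none. We call $z_0,\dots,z_{\nu-1}$ the \emph{first cluster}. Let $w$ be the number of $j\in\{0,\dots,k\}$ with $x_j$ in it, and define $w'$ in the same way. Then $w+w'\ge1$.

Take a fixed smooth $\chi_0$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and put $\chi(z)=\chi_0(z-z_{\nu-1})$. Then $\ell(\chi)=w's'-ws$. Since $z_{\nu-1}-z_0\le2k$, the function $p_0=e^{z-z_0}\chi$ and its first $2k$ derivatives are bounded by $C$.

\begin{lem}\label{stab}
Let $\psi,\psi'$ be a close pair.
\begin{itemize}
\item[(a)] There are numbers $c_m$ with $|c_m|\le CL^m\delta$ such that, for all smooth $q$,
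\begin{equation}\label{key}
\ell(q)=\sum_{m=0}^{2k}c_m\,(e^{z-z_0}q)[z_0,\dots,z_m].
\end{equation}
\item[(b)] If $w=w'$, then $|\theta'-\theta|\le C\tau$.
\item[(c)] If $k=1$ and $w\ne w'$, then one of $H_1,H_1'$ lies in $J_0=\{h:|h-\frac12|<N^{-1/2+2\eta}\}$ and the other in $J_1=\{h:h>\frac34-\eta\}$.
\item[(d)] Under (A), $w=w'$.
\end{itemize}
\end{lem}
\begin{proof}
(a) The functional $\ell$ uses only values at the nodes. So Newton's formula for $e^{z-z_0}q$ gives (\ref{key}), with $c_m=\ell(e^{z_0-z}\prod_{i<m}(z-z_i))$. Take $q=e^{z_0-z}\rho_{1+z/L}(n)$ and $\beta_i=1+z_i/L$. By (\ref{gam}),
\[
Ne^{z_0}(\gamma_{\psi'}-\gamma_\psi)=\sum_mc_mL^{-m}\rho[\beta_0,\dots,\beta_m].
\]
Since $Ne^{z_0}v\le(k+1)s$, Lemma \ref{indep} gives the bound on $c_m$.

(b) With $q=\chi$ we get
\begin{equation}\label{ww}
|w's'-ws|\le C\tau\to0 .
\end{equation}
This proves (b), as $s$ and $s'$ are bounded below.

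(c) By (\ref{ww}) neither $w$ nor $w'$ is zero. Say $w=2$ and $w'=1$; the other case is the same. Then $\{z_0,z_1\}=\{0,x_1\}$, $|x_1|\le1$ and $z_2=x_1'>z_1+1$. Hence
\[
C\tau\ge c_2=s'e^{z_0-x_1'}(z_2-z_0)(z_2-z_1)\ge cN^{1-2H_1'},
\]
which gives $H_1'\in J_1$. Also $s|x_1|=|\ell(z\chi)|\le C\tau$ by (\ref{key}), which gives $H_1\in J_0$.

(d) For $k=1$ this follows from (c), since $J\cap J_1$ is empty. If $h_+-h_-<\frac14$, take $q=1$ in (\ref{key}). Then
\[
(k+1)|s'-s|\le C\tau e^{z_{2k}-z_0}\le C\tau N^{2(h_+-h_-)}\to0 .
\]
Together with (\ref{ww}) this forces the integers $w,w'$ to be equal.
\end{proof}

\subsection*{Appendix: Hardest Hurst parameters}

Let $P(z)=\prod_{j=1}^k(z-x_j)$, and for any real $x_1,\dots,x_k$ define
\[
\Delta_x(q)=(e^zq)[0,x_1,x_1,\dots,x_k,x_k].
\]
When $0,x_1,\dots,x_k$ are distinct, let $r_j$ be the residue of $f$ at $x_j$. Then
\begin{equation}\label{res}
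\Delta_x(q)=\sum_{j=0}^kr_jq(x_j)+\sum_{j=1}^kb_jq'(x_j),
\end{equation}
where $r_0=P(0)^{-2}$ and, for $j\ge1$,
\[
b_j=\frac{e^{x_j}}{x_jP'(x_j)^2},\qquad r_j=b_j\Big(1-\frac1{x_j}-\sum_{i\ge1,\,i\ne j}\frac2{x_j-x_i}\Big).
\]
For $k=1$ the equation $r_1=r_0$ reads $e^x(x-1)=1$, as claimed. If $x_1<0$, then $r_1<0<r_0$. So it is enough to work on $\mathcal C=\{0<x_1<\dots<x_k\}$. There
\[
\Lambda_j:=r_0+\dots+r_j=f_j[0,x_1,x_1,\dots,x_j,x_j],\qquad f_j(z)=e^z\prod_{i>j}(x_i-z)^{-2}.
\]
The function $f_j$ and all its derivatives are positive on $[0,x_j]$, so $\Lambda_j>0$. We prove that
\[
\Phi=(\Lambda_0/\Lambda_k,\dots,\Lambda_{k-1}/\Lambda_k):\ \mathcal C\to(0,\infty)^k
\]
is a diffeomorphism. This gives Theorem \ref{t1}, because the residues are equal exactly when $\Phi=(\frac1{k+1},\dots,\frac k{k+1})$.

\textbf{Step 1: the derivative of $\Phi$ is invertible.} Let a dot denote differentiation in a direction $\dot x$ with $\dot\Phi=0$. Then $\dot r_j=\lambda r_j$ for all $j$, with $\lambda=\dot\Lambda_k/\Lambda_k$. So all residues of
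\[
\dot f-\lambda f=e^zW,\qquad W=-\frac{2\dot P+\lambda P}{zP^3},
\]
vanish. In particular $W$ has no pole at $0$. Hence $W=\sum_{j=1}^k\sum_{i=1}^3u_{ji}(z-x_j)^{-i}$, with $u_{j1}+u_{j2}+\frac12u_{j3}=0$. It follows that $W=V+V'$, where
\[
V=\sum_{j=1}^k\Big(\frac{u_{j1}}{z-x_j}-\frac{u_{j3}}{2(z-x_j)^2}\Big).
\]
Now $VP^2$ is a polynomial. If $V\ne0$, then $V+V'$ is asymptotic at infinity to a nonzero multiple of $z^{-d}$ with $d\le2k$. But $W=O(z^{-2k-1})$. So $V=0$ and $2\dot P+\lambda P=0$. As $\deg\dot P<k$, we get $\lambda=0$, $\dot P=0$ and $\dot x=0$.

\textbf{Step 2: $\Phi$ is proper.} Take a sequence leaving every compact subset of $\mathcal C$. Along a subsequence one of two cases holds, with a fixed $j<k$.

\emph{Case: $x_k\to\infty$ and $x_{j+1}-x_j\ge x_k/k$.} The Hermite--Genocchi formula gives $\Lambda_j\le Ce^{x_j}\le Ce^{(1-1/k)x_k}$. Restricting the simplex to $t_{2k}\ge1-\frac1{2k}$ gives $\Lambda_k\ge ce^{(1-1/(2k))x_k}$. So $\Lambda_j/\Lambda_k\to0$.

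\emph{Case: $x$ is bounded and $x_{j+1}-x_j\to0$.} Then $\Lambda_k$ is bounded. Write $f_j=\tilde f\cdot(x_{j+1}-z)^{-1}$. Both factors and all their derivatives are positive on $[0,x_j]$, and $\tilde f(0)$ is bounded away from zero. Keeping the first term of the Leibniz rule,
\[
\Lambda_j\ge\frac{\tilde f(0)}{x_{j+1}\prod_{i=1}^j(x_{j+1}-x_i)^2}\to\infty .
\]

So $\Phi$ is a proper local diffeomorphism between connected manifolds, and hence a covering map. Since $(0,\infty)^k$ is simply connected, $\Phi$ is a diffeomorphism.\qed

For later use, with $r^*=r_0(x^*)$ and $x_0^*=0$,
\begin{equation}\label{kap}
\Delta_{x^*}(1)=(k+1)r^*,\qquad\kappa_k=r^*\sum_{j=0}^ke^{-x_j^*}.
\end{equation}

\subsection*{Appendix: Upper bound}

We first show that the order in Lemma \ref{stab}(b) can be reached only near $x^*$.

\begin{lem}\label{loc}
Assume (A). Suppose that along a sequence of values of $N$ we have close pairs with $\delta>0$ and $\liminf|\theta'-\theta|/\tau>0$. Then $x\to x^*$.
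\end{lem}
\begin{proof}
It is enough to find, in every subsequence, a further one with $x\to x^*$. By Lemma \ref{stab} we may assume that $s$ and $c_{2k}/\tau$ converge and that $(s'-s)/\tau\to e_0\ne0$. From (\ref{key}),
\[
w(s'-s)/\tau=(c_{2k}/\tau)\,p_0[z_0,\dots,z_{2k}]+O(1/L).
\]
The recursion gives $(z_{2k}-z_0)\,|p_0[z_0,\dots,z_{2k}]|\le C$. Hence $z_{2k}-z_0$ is bounded. As $0$ is a node, we may assume $x\to y$ and $x'\to y'$. For every smooth $q$ we have $\ell(q)=O(\tau)\to0$. Since also $s'-s\to0$, this gives $y=y'$. Now (\ref{key}) yields
\begin{equation}\label{lim}
\ell(q)/\tau\to e_1\Delta_y(q)
\end{equation}
for some constant $e_1$, and $q=1$ shows $e_1\ne0$.

Next we rule out coincidences among $0,y_1,\dots,y_k$. Let $\zeta$ be a value taken by exactly $m\ge1$ of $y_1,\dots,y_k$. Let $q_i$ be smooth, equal to $(z-\zeta)^i$ near $\zeta$, and zero near the other points of $\{0,y_1,\dots,y_k\}$. For $i\ge1$ put
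\[
\pi_i=\sum_{j\ge1:\ y_j=\zeta}(x_j-\zeta)^i ,
\]
and define $\pi_i'$ likewise. These tend to zero, and $\ell(q_i)=s'\pi_i'-s\pi_i=s'(\pi_i'-\pi_i)+o(\tau)$. So $\pi_i'-\pi_i=O(\tau)$.

For $i>m$, the power sum $\pi_i$ is a fixed polynomial in $\pi_1,\dots,\pi_m$. By homogeneity this polynomial has no constant or linear term. Hence $\pi_i'-\pi_i=o(\tau)$, and (\ref{lim}) gives $\Delta_y(q_i)=0$ for $i>m$.

On the other hand, if $\zeta$ occurs $n$ times among the nodes of $\Delta_y$, then $\Delta_y(q_{n-1})\ne0$ by the residue formula. So $n-1\le m$. Here $n=2m$ if $\zeta\ne0$, and $n=2m+1$ if $\zeta=0$. Therefore $m=1$ and $\zeta\ne0$.

Thus $y_0=0,y_1,\dots,y_k$ are distinct. Apply (\ref{lim}) to a function equal to $1$ near $y_j$ and to $0$ near the other points. By (\ref{res}), $e_0=e_1r_j(y)$ for $j=0,\dots,k$. The residues are equal, so $y=x^*$ by Theorem \ref{t1}.
\end{proof}

By Lemmas \ref{stab} and \ref{loc}, $|\theta'-\theta|\le o(1)\tau$ uniformly over close pairs with $|x-x^*|\ge\varepsilon$. With (\ref{two}) and Lemma \ref{noise} this proves (\ref{away}). Passing to subsequences, it remains to prove (\ref{up}) along parameters with $x\to x^*$. We do this in three steps.

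\textbf{Step 1: all coordinates are estimated well.} Work on $\Omega_N$, take $\psi'=\hat\psi$, and put $h=(\theta'-\theta,x'-x)$. We have $Nv'\le(1+\delta)Nv\le C$, so $z_0\ge-C$. For smooth compactly supported $q$, (\ref{key}) and $|s'-s|\le C\tau$ then give
\[
\Big|\sum_{j=1}^k\big(q(x_j')-q(x_j)\big)\Big|\le C_q\tau .
\]
Bump functions with small disjoint supports around the $x_j^*$ show that $x'\to x^*$, uniformly on $\Omega_N$. Then take $q(z)=z$ near $x_j^*$ and $q=0$ near the other points. We obtain
\begin{equation}\label{h}
|h|\le C\tau\le CL^{2k}\|\xi\|_R .
\end{equation}
In particular $\hat\psi$ is an interior point of $\Theta^+$.

\textbf{Step 2: the derivative of the covariance.} Regard $G=N\gamma_\psi$ as a function of $(\theta,x)$. By (\ref{gam}), its first and second derivatives are bounded in $\ell^2$ for $x$ near $x^*$, uniformly in $N$. Its derivative in the direction $(t,y)$ is $dG(t,y)=\dot\ell(e^{-z}\rho_{1+z/L})$, where
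\begin{equation}\label{tan}
\dot\ell(q)=s\Big(t\sum_{j=0}^kq(x_j)+\sum_{j=1}^ky_jq'(x_j)\Big).
\end{equation}
In this step let $(z_0,\dots,z_{2k})=(0,x_1,x_1,\dots,x_k,x_k)$ and $\beta_i=1+z_i/L$. Newton's formula gives numbers $\dot c_m$ with
\[
\dot\ell(q)=\sum_m\dot c_m(e^zq)[z_0,\dots,z_m],\qquad dG(t,y)=\sum_m\dot c_mL^{-m}\rho[\beta_0,\dots,\beta_m].
\]
Since $\rho[\beta_0,\dots,\beta_m]\to g_m$, Lemma \ref{indep} and the definition of $d_{k,R}$ give
\[
|\dot c_m|\le CL^m\|dG(t,y)\|_R,\qquad|\dot c_{2k}|\le\frac{1+o(1)}{d_{k,R}}L^{2k}\|dG(t,y)\|_R .
\]
Put $D=dG/(Nv)$, restricted to the lags $|n|\le R$, and recall that $Nv=s\sum_je^{-x_j}$. The coordinates of $(t,y)$ are recovered by applying $\dot\ell$ to fixed test functions. In particular $\dot\ell(1)=(k+1)st$. Using (\ref{kap}), we get
\begin{equation}\label{inv}
|(t,y)|\le CL^{2k}\|D(t,y)\|_R,\qquad|t|\le\frac{\kappa_k+o(1)}{d_{k,R}}L^{2k}\|D(t,y)\|_R .
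\end{equation}

\textbf{Step 3: linearisation.} On $\Omega_N$ the first order condition for (\ref{est}) reads
\[
(D+O(|h|))^\top\big(\xi-Dh+O(|h|^2)\big)=0 .
\]
By (\ref{inv}), $\|(D^\top D)^{-1}\|_\op\le CL^{4k}$. So by (\ref{h}),
\[
h=(D^\top D)^{-1}D^\top\xi+O(L^{8k}\|\xi\|_R^2).
\]
The first coordinate of the main term is $\langle u,\xi\rangle_R$, where $u$ is the deterministic vector in the range of $D$ with $\langle u,D(t,y)\rangle_R=t$ for all $(t,y)$. It is even, and $\|u\|_R\le(\kappa_k+o(1))L^{2k}/d_{k,R}$ by (\ref{inv}). Lemma \ref{noise} now gives
\[
E(\hat\theta_R-\theta)^2\le\Big(\frac{2\kappa_k^2}{d_{k,R}^2}+o(1)\Big)\frac{L^{4k}}N ,
\]
since the remainder has second moment $O(L^{16k}/N^2)$. This proves (\ref{up}).\qed

\subsection*{Appendix: Lower bound}

Let $a_0,\dots,a_{2k-1}$ attain the minimum defining $d_k$, and put $a_{2k}=1$. For $x\in\mathcal C$, with nodes $(z_0,\dots,z_{2k})=(0,x_1,x_1,\dots,x_k,x_k)$, write
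\begin{equation}\label{pert}
\sum_{m=0}^{2k}a_m\epsilon^{2k-m}(e^zq)[z_0,\dots,z_m]=\sum_{j=0}^kr_j(x,\epsilon)q(x_j)+\sum_{j=1}^kb_j(x,\epsilon)q'(x_j).
\end{equation}
The coefficients are smooth in $(x,\epsilon)$, and at $\epsilon=0$ this is (\ref{res}). The derivative of $\Phi$ at $x^*$ is invertible. So the implicit function theorem gives points $x^N\to x^*$ at which all the $r_j(x^N,1/L)$ have a common value $r^N$, and $r^N\to r^*$.

Fix $\theta_0$ in the interior of $I$ and consider the submodel
\[
\mu=0,\qquad\theta=\theta_0+t,\qquad x_j=x_j^N+t\,b_j(x^N,1/L)/r^N,\qquad|t|\le N^{-1/4}.
\]
For large $N$ it lies in the set in (\ref{lo}). At $t=0$ the functional (\ref{tan}) equals $s/r^N$ times (\ref{pert}) with $\epsilon=1/L$. Hence
\[
\partial_tG\big|_{t=0}=\frac s{r^NL^{2k}}\sum_ma_m\,\rho[\beta_0,\dots,\beta_m].
\]
The $\ell^2$ norm of the sum tends to $d_k$. Over the submodel $\partial_tG$ changes by only $O(N^{-1/4})$. So by (\ref{kap}), uniformly in $t$,
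\[
\|\partial_t\gamma_\psi\|_{\ell^2}/v=(1+o(1))\,\frac{d_k}{\kappa_kL^{2k}} .
\]

With $\Gamma=T_N(\gamma_\psi)$, the Fisher information is
\[
\mathcal I(t)=\tfrac12\|\Gamma^{-1/2}(\partial_t\Gamma)\Gamma^{-1/2}\|_\HS^2+|\Gamma^{-1/2}\partial_tEY|^2 .
\]
All $H_j$ are at least $\frac12$ and tend to $\frac12$, so (\ref{low}) gives $\Gamma\succeq(1-o(1))v\,\Id$. The first term is therefore at most $(\frac12+o(1))N\|\partial_t\gamma_\psi\|_{\ell^2}^2/v^2$.

For the second term, $|\partial_u\partial_tE\log S_u|\le C(1+|\log u|)$ for $0<u\le1$. The Cauchy--Schwarz inequality on each grid interval gives $|\partial_tEY|^2\le C/N\le Cv$. So the second term is bounded, and
\[
\sup_t\mathcal I(t)\le(1+o(1))\frac{Nd_k^2}{2\kappa_k^2L^{4k}} .
\]
Now (\ref{vt}) with $t_0=N^{-1/4}$ proves (\ref{lo}). Letting $R\to\infty$ in (\ref{up}) completes the proof of Theorem \ref{t2}.\qed

\subsection*{Appendix: Fixed parameter}

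Let $\psi$ be as in Theorem \ref{t3} and let $\psi,\psi'$ be close. We claim that $z_\nu-z_{\nu-1}\ge cL$, with $\nu=1$ if $H_1>\frac12$ and $\nu=2$ if $H_1<\frac12$.

Suppose first that $h_+-h_-<\frac14$, or that $H_1>\frac12$. In the former case $e^{z_{2k}-z_0}\le N^{2(h_+-h_-)}$. In the latter, $v'\le2v$ gives $z_0\ge-C$, so $e^{z_{2k}-z_0}\le CN^{2h_+-1}$. In both cases $\tau e^{z_{2k}-z_0}\to0$. By (\ref{key}), $\ell(q)\to0$ for $q(z)=\phi(1+z/L)$ with any fixed smooth $\phi$. Hence $H_j'\to H_j$ for every $j$, uniformly over close pairs. Together with $w=w'$ this gives the claim.

In the remaining case $k=1$ and $x_1\le-cL$. The first cluster has diameter at most $2$, so it does not contain $0$. Then $w=w'$ shows that it consists of $x_1$ and $x_1'$, and the claim holds again.

The function $p_0$ vanishes near $z_\nu,\dots,z_{2k}$. So for $m\ge\nu$,
\[
p_0[z_0,\dots,z_m]=\Big(\frac{p_0}{\prod_{i=\nu}^m(z-z_i)}\Big)[z_0,\dots,z_{\nu-1}]=O(L^{\nu-1-m}).
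\]
Now (\ref{key}) with $q=\chi$ gives $|s'-s|\le CL^{\nu-1}\delta$. Theorem \ref{t3} follows from (\ref{two}) and Lemma \ref{noise}.\qed

\subsection*{Appendix: The boundary $H=\frac34$}

Here $k=1$ and we write $H=H_1$.

\textbf{Lower bounds.} Take $\mu=0$ and the two parameters $(\sigma^2,H)=(s/2,\frac12)$ and $(s,h_+)$, with $\log(s/2)$ and $\log s$ in $I$. After a common affine change of the data, their laws are $\mathcal N(0,\Id)$ and $\mathcal N(\omega,\Id+A)$. Here $|\omega|\le C$ as in (\ref{bd}), and $A=N^{1-2h_+}T_N(\rho_{2h_+})$. By (\ref{opn}) the eigenvalues $\lambda_i$ of $A$ lie in $[0,2]$.

Let $F_0,F_1$ be the two densities, and put $\varphi(u)=\log\int F_0^{1-u}F_1^u$ for $0\le u\le1$. In an eigenbasis of $A$,
\[
\varphi(u)=\sum_i\Big(\frac{1-u}2\log(1+\lambda_i)-\frac12\log(1+(1-u)\lambda_i)-\frac{u(1-u)\omega_i^2}{2(1+(1-u)\lambda_i)}\Big).
\]
So $\varphi(u)+\frac14u(1-u)\tr A^2$ and its first two derivatives are $O(1+\tr A^3)$.

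If $h_+>\frac34$, then (\ref{int}) gives $\tr A^3\le2\tr A^2=O(1)$. If $h_+=\frac34$, then $\rho_{3/2}(n)=\frac38n^{-1/2}+O(n^{-5/2})$. This and Young's convolution inequality give
\[
\tr A^2=\frac9{32}L+O(1),\qquad\tr A^3\le N^{-1/2}\Big(\sum_{|n|<N}\rho_{3/2}(n)^{3/2}\Big)^2=O(1).
\]
Under the density proportional to $\sqrt{F_0F_1}$, the variable $X=\log(F_1/F_0)$ has mean $\varphi'(\frac12)=O(1)$ and variance $\varphi''(\frac12)=O(1+\tr A^2)$. Taking the expectation under this density, Jensen's inequality gives
\[
\int\min(F_0,F_1)=e^{\varphi(1/2)}Ee^{-|X|/2}\ge\exp\Big(-\frac{\tr A^2}{16}-C\sqrt{1+\tr A^2}\Big).
\]
The two values of $\theta$ differ by $\log2$, so $\mathcal R_N\ge\frac14(\log2)^2\int\min(F_0,F_1)$. For $h_+=\frac34$ this is at least $N^{-9/512+o(1)}$. For $h_+>\frac34$ the integral stays bounded away from zero, so no estimator is consistent at both parameters.

\textbf{Upper bound for $h_+=\frac34$.} By Lemma \ref{stab}(c), it is enough to separate $J_0$ from $J_1$ by a test. Let $\mathcal L$ be the set of integers in $[N^{6\eta},N^{1-6\eta}]$, and put
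\[
L_\eta=\sum_{n\in\mathcal L}\frac1n=(1-12\eta)L+o(1),\qquad b=\Big(\frac34-\eta\Big)\Big(\frac12-2\eta\Big).
\]
Let $K$ be the $N\times N$ matrix with entries $\frac12(Nn)^{-1/2}$ when $|i-j|=n\in\mathcal L$, and zero otherwise. Then
\[
\|K\|_\op\le2N^{-3\eta},\qquad2\|K\|_\HS^2=(1+o(1))L_\eta .
\]
If $Y^\top KY/\hat\gamma(0)>bL_\eta/2$, remove $J_0$ from $J$. Otherwise remove $J_1$. Then use (\ref{est}) on the remaining compact set.

We bound the probability that the true $H$ is removed. Use the notation of Lemma \ref{noise}, and put $Q=Z^\top KZ$ and $\bar\gamma=\gamma_\psi/v$. Then $EQ=\sum_{n\in\mathcal L}(N-n)(Nn)^{-1/2}\bar\gamma(n)$.

\emph{Case: $H\in J_0$.} Here $|\bar\gamma(n)|\le CN^{-1/2+2\eta}/n$ for $1\le n<N$. So $|EQ|\le CN^{-\eta}$.

\emph{Case: $H\in J_1$.} By (\ref{int}) and Jensen's inequality, for $1\le n<N$,
\[
(b-o(1))(Nn)^{-1/2}\le\bar\gamma(n)\le CN^{2\eta}(Nn)^{-1/2}.
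\]
So $EQ\ge(b-o(1))L_\eta$.

In both cases $\|\Sigma-\Id\|_\HS\le CN^{2\eta}\sqrt L$, so $\|K\Sigma-K\|_\HS\to0$. The eigenvalues $\lambda_i$ of $\Sigma^{1/2}K\Sigma^{1/2}$ therefore satisfy $2\sum\lambda_i^2=(1+o(1))L_\eta$, and $\max|\lambda_i|\to0$ by (\ref{bd}). For fixed real $u$ it follows that
\[
\log Ee^{u(Q-EQ)}=\sum_i\Big(-\frac12\log(1-2u\lambda_i)-u\lambda_i\Big)=(1+o(1))\frac{u^2L_\eta}2 .
\]
By (\ref{bd}), $Y^\top KY/v-Q=2\omega^\top KZ+\omega^\top K\omega$ is Gaussian with mean and standard deviation $O(N^{-3\eta})$. So it is at most $1$ in absolute value, outside an event of probability smaller than every negative power of $N$. On $\Omega_N$ we have $\hat\gamma(0)/v=1+o(1)$. Chernoff's bound with $u=\pm b/2$ now shows that the true $H$ is removed with probability at most $\exp(-(b^2/8-o(1))L_\eta)$, uniformly. If $H\notin J_0\cup J_1$, it is never removed.

If the true $H$ is kept, then (\ref{two}) holds. Moreover $H$ and its estimate both avoid the removed set, so the conclusion of Lemma \ref{stab}(c) is impossible. Hence on $\Omega_N$ we have $w=w'$, and the error in $\theta$ is at most $CL^2\|\xi\|_R$. Thus
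\[
\mathcal R_N\le CL^4/N+N^{-(1-12\eta)b^2/8+o(1)} .
\]
As $\eta\to0$, the exponent $(1-12\eta)b^2/8$ tends to $\frac18(\frac38)^2=\frac9{512}$. This proves Theorem \ref{t4}.\qed

\begin{thebibliography}{99}
\bibitem{} Al-Harby, A. and Mliki, E. (2026). Plug-in inference for multi-mixed fractional Brownian motion with drift and unknown Hurst indices. arXiv:2609.16976.
\bibitem{} Batenkov, D. and Yomdin, Y. (2014). Geometry and singularities of the Prony mapping. \emph{J. Singul.} 10.
\bibitem{} Brouste, A. and Fukasawa, M. (2018). Local asymptotic normality property for fractional Gaussian noise under high-frequency observations. \emph{Ann. Statist.} 46.
\bibitem{} Cai, C. and Shang, Y. (2026). Local asymptotic normality for mixed fractional Brownian motion under high-frequency observation. arXiv:2601.02622.
\bibitem{} Cai, C., Shang, Y., Xiao, W. and Zhang, C. (2026). Boundary inference for mixed fractional models under high-frequency observation: critical LAN and score tests at $H=3/4$. arXiv:2603.22888.
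\bibitem{} Cheridito, P. (2001). Mixed fractional Brownian motion. \emph{Bernoulli} 7.
\bibitem{} Chong, C. H., Delerue, T. and Mies, F. (2025). Rate-optimal estimation of mixed semimartingales. \emph{Ann. Statist.} 53; arXiv:2207.10464.
\bibitem{} Chong, C. H. and Mies, F. (2025). Likelihood asymptotics of stationary Gaussian arrays. arXiv:2502.09229.
\bibitem{} de Boor, C. (2005). Divided differences. \emph{Surv. Approx. Theory} 1.
\bibitem{} Dozzi, M., Mishura, Y. and Shevchenko, G. (2015). Asymptotic behavior of mixed power variations and statistical estimation in mixed models. \emph{Stat. Inference Stoch. Process.} 18.
\bibitem{} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.
\bibitem{} Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46.
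\bibitem{} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\bibitem{} Lahiri, A. (2016). Asymptotic properties of the volatility estimator from high frequency data modeled by mixed fractional Brownian motion. arXiv:1611.08543.
\bibitem{} Mies, F. and Podolskij, M. (2023). Estimation of mixed fractional stable processes using high-frequency data. \emph{Ann. Statist.} 51.
\bibitem{} Sun, L. (2013). Pricing currency options in the mixed fractional Brownian motion. \emph{Physica A} 392.
\bibitem{} van Zanten, H. (2007). When is a linear combination of independent fBm's equivalent to a single fBm? \emph{Stochastic Process. Appl.} 117.
\bibitem{} Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48.
\end{thebibliography}

\end{document}
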